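\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Root-Counting Proof of the Coding Theorem for Generalized Reed-Solomon Coset Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng and Ma showed that the $p$-ary images of suitably chosen generalized Reed-Solomon~(RS) coset codes achieve the symmetric capacity of any $p$-ary memoryless channel under maximum-likelihood~(ML) decoding. Their proof combines random scaling, permutation and shifting with the weight spectrum and the random coding exponent. We give a simpler proof. Every channel input word is read as a polynomial, and a code is selected by prescribing the value of this polynomial at one random point of an extension field. Unless that point is an evaluation point, the selected words form the image of a generalized RS coset code. The theorem then follows from the law of large numbers and the fact that a nonzero polynomial of degree less than $n$ has fewer than $n$ roots. The proof covers every sufficiently large length $n$ and every field size $p^m>n$, and it also recovers the random coding exponent.
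\end{abstract}

\begin{IEEEkeywords}
Coding theorem, generalized Reed-Solomon codes, polynomial fingerprinting, symmetric capacity.
\end{IEEEkeywords}

\section{Introduction}
Generalized RS codes are maximum distance separable~(MDS), but distance alone does not determine how a code performs when its symbols are expanded over a sub-field and sent through a noisy channel. Can these sub-field images achieve capacity? Zheng and Ma~\cite[Theorem~1]{ZhengMa} proved that, with suitable multipliers and a suitable shift, they achieve the symmetric capacity of any $p$-ary memoryless channel. The obstacle is that the codewords of a random generalized RS code are not pair-wise independent, as the textbook argument~\cite{Gallager} requires. In~\cite{ZhengMa}, an RS code is randomly scaled, permuted and shifted, and its codewords are grouped by Hamming weight. The size of each group is bounded by the MDS property, Gallager's exponential bound is derived for each group, and the positivity of the exponent is invoked. The method is related to that of Shulman and Feder~\cite{ShulmanFeder}.

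We know of no other published proof of this theorem, although a shorter one can be assembled from classical parts. One counts the multiplier vectors whose code contains a given nonzero word, as is done for alternant codes~\cite[Ch.~12]{MS} and for binary images of generalized RS codes~\cite{Retter}, and inserts the count into a standard random coding bound. That route still needs the MDS property and an analysis of the zero positions of the word, because scaling does not randomize a zero.

In this paper, we use a different ensemble, in which the weights and zero positions of words play no role. We identify the channel input words with the polynomials $f$ of degree less than $n$ and impose a single equation $f(\theta)=s$. Its solutions differ by multiples of the minimal polynomial of $\theta$, and the values of that minimal polynomial are the multipliers of a generalized RS code. A competing word can share the code with the transmitted word for fewer than $n$ choices of $\theta$. This root count is all that the error analysis needs to know about the code.

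The ingredients are old. Separating words by a random polynomial test is fingerprinting~\cite{Rabin}, and Guruswami~\cite{Guruswami} used side information of this kind to single out a member of a decoding list. Turning a hash function into a code goes back to random binning~\cite{Cover}; see~\cite{MuramatsuMiyake,Cheraghchi} for channel coding. Our use of the law of large numbers follows Shannon~\cite{Shannon}. The closest algebraic precedent is due to Goppa~\cite{Goppa}, who proved that irreducible Goppa codes attain the capacity of the binary symmetric channel. Those codes are sub-field subcodes, rather than images, of generalized RS codes, but their multipliers also come from an irreducible polynomial. Our root count is a variant of the divisor count customary for them~\cite[Ch.~9]{vanLint}. By drawing a point instead of a polynomial, we avoid having to count irreducible polynomials.

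Combining these ideas gives the following.
\begin{itemize}
\item Coding theorem: We prove the theorem of~\cite{ZhengMa} for all $p$-ary memoryless channels, with discrete or continuous outputs. The proof uses no minimum distance, weight spectrum, count of multipliers, random permutation or error exponent, and it quotes no other coding theorem.
\item Finite-length bound: The same argument gives generalized RS coset codes whose images meet the random coding union~(RCU) bound and Gallager's bound, both for uniform inputs, up to a factor of order $n$.
\end{itemize}
Like the theorem of~\cite{ZhengMa}, these are existence results under ML decoding.

Section~II sets up the model and states the theorem. Section~III proves it and then derives the finite-length bound, and Section~IV closes the paper.

Notation: Upper-case letters $X,Y,\Theta,S$ are random variables, and the lower-case letters are their values. Vectors are in bold type and are indexed from zero. Logarithms, entropies and mutual information are taken to base $p$.

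\section{The System Model and the Coding Theorem}
\subsection{Generalized RS Codes}
Let $p$ be a prime power, let $q=p^m$, and let $\alpha$ be a primitive element of $\mathbb{F}_q$. The map $\phi(\bm b)=\sum_{0\le j<m}b_j\alpha^j$ is an $\mathbb{F}_p$-linear bijection from $\mathbb{F}_p^m$ to $\mathbb{F}_q$. We apply it block by block to longer vectors.

For $0<k<n<q$, let $\mathcal{E}=\{1,\alpha,\dots,\alpha^{n-1}\}$ be the set of evaluation points. Given nonzero multipliers $\lambda_0,\dots,\lambda_{n-1}\in\mathbb{F}_q$ and a shift $\bm a\in\mathbb{F}_q^n$, the set
\begin{equation}\label{eq:grs}
\left\{\bigl(\lambda_i u(\alpha^i)+a_i\bigr)_{0\le i<n}\;:\;u\in\mathbb{F}_q[t],\ \deg u<k\right\}
\end{equation}
is a \emph{generalized RS coset code} of length $n$ and dimension $k$. This is the class of codes considered in~\cite{ZhengMa}. Applying $\phi^{-1}$ to every codeword gives the \emph{$p$-ary image}, which has length $N=nm$ and $p^K$ codewords, where $K=km$.

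\subsection{System Model}
Consider a memoryless channel with input alphabet $\mathbb{F}_p$, output alphabet $\mathcal{Y}$ and transition mass or density function $P(y|x)$, so that $P(\bm y|\bm x)=\prod_j P(y_j|x_j)$. Its \emph{symmetric capacity} is $I(X;Y)=1-H(X|Y)$, where $X$ is uniform on $\mathbb{F}_p$ and $Y$ is the corresponding output.

A uniformly chosen codeword of the $p$-ary image is transmitted. On receiving $\bm y$, the ML decoder returns a codeword $\bm x$ that maximizes $P(\bm y|\bm x)$, with ties broken arbitrarily. The frame error rate~(FER) is the probability that it returns a wrong codeword. We state the theorem of Zheng and Ma with the admissible lengths and fields made explicit.

\begin{theorem}\label{thm:main}
Fix a $p$-ary memoryless channel, a rate $0<R<I(X;Y)$ and a number $\epsilon>0$. For every sufficiently large $n$ and every $m$ with $p^m>n$, there is a generalized RS coset code of length $n$ over $\mathbb{F}_{p^m}$ whose $p$-ary image has $K/N\ge R$ and $\mathrm{FER}\le\epsilon$.
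\end{theorem}

\section{Proof of Main Coding Theorem}
\subsection{The One-Point Code Ensemble}
For $\bm x\in\mathbb{F}_p^N$, let $f_{\bm x}\in\mathbb{F}_q[t]$ be the polynomial of degree less than $n$ whose values at $1,\alpha,\dots,\alpha^{n-1}$ are the components of $\phi(\bm x)$. By interpolation, $\bm x\mapsto f_{\bm x}$ is a bijection onto the polynomials of degree less than $n$. Fix an integer $r$ with $0<r<n$. For $\theta,s\in\mathbb{F}_{q^r}$, define
\begin{equation}
\mathscr{C}(\theta,s)=\{\bm x\in\mathbb{F}_p^N: f_{\bm x}(\theta)=s\}.
\end{equation}
The extension field $\mathbb{F}_{q^r}$ serves only to index the codes, whose symbol field remains $\mathbb{F}_q$.

\begin{lemma}\label{lem:grs}
If $\theta\notin\mathcal{E}$ and $\mathscr{C}(\theta,s)$ is nonempty, then $\mathscr{C}(\theta,s)$ is the $p$-ary image of a generalized RS coset code over $\mathbb{F}_q$ of length $n$ and dimension $k\ge n-r$.
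\end{lemma}
\begin{proof}
Let $g$ be the minimal polynomial of $\theta$ over $\mathbb{F}_q$, so that $1\le\deg g\le r$, and put $k=n-\deg g$. Fix $\bm z\in\mathscr{C}(\theta,s)$. A word $\bm x$ lies in $\mathscr{C}(\theta,s)$ exactly when $g$ divides $f_{\bm x}-f_{\bm z}$, that is, when
\[
f_{\bm x}=gu+f_{\bm z}\quad\text{for some }u\in\mathbb{F}_q[t]\text{ with }\deg u<k.
\]
Evaluating on $\mathcal{E}$ gives~\eqref{eq:grs} with $\lambda_i=g(\alpha^i)$ and $\bm a=\phi(\bm z)$. No $\lambda_i$ is zero, since otherwise the irreducible polynomial $g$ would be $t-\alpha^i$, forcing $\theta\in\mathcal{E}$.
\end{proof}

\subsection{Root-Counting Bound}
Let $\bm X$ be uniform on the whole space $\mathbb{F}_p^N$, and let $\bm Y$ be the corresponding channel output. The words that are at least as likely as $\bm X$ form the random list
\begin{equation}
\mathcal{L}=\{\bm x\in\mathbb{F}_p^N: P(\bm Y|\bm x)\ge P(\bm Y|\bm X)\}.
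\end{equation}
This list contains $\bm X$ and does not depend on any code.

\begin{lemma}\label{lem:roots}
For any $0<r<n<q$, there is a generalized RS coset code over $\mathbb{F}_q$ of length $n$ and dimension at least $n-r$ whose $p$-ary image satisfies
\begin{equation}\label{eq:bound}
\mathrm{FER}\le\delta\triangleq\mathbb{E}\left[\min\left\{1,\;nq^{-r}|\mathcal{L}|\right\}\right].
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\delta<1$. Draw $\Theta$ uniformly from $\mathbb{F}_{q^r}$, independently of $(\bm X,\bm Y)$, and put $S=f_{\bm X}(\Theta)$. Let $B$ be the event that $\Theta$ belongs to $\mathcal{E}$ or is a root of $f_{\bm x}-f_{\bm X}$ for some $\bm x\in\mathcal{L}\setminus\{\bm X\}$. Each of these $|\mathcal{L}|-1$ polynomials is nonzero and has fewer than $n$ roots, and $|\mathcal{E}|=n$. Given $(\bm X,\bm Y)$, at most $n|\mathcal{L}|$ of the $q^r$ values of $\Theta$ therefore cause $B$. Hence $\Pr\{B\}\le\delta$, and some pair $(\theta,s)$ of positive probability has
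\begin{equation}\label{eq:cond}
\Pr\{B\mid\Theta=\theta,\,S=s\}\le\delta<1.
\end{equation}
In particular $\theta\notin\mathcal{E}$, so Lemma~\ref{lem:grs} applies to $\mathscr{C}(\theta,s)$.

The conditioning event in~\eqref{eq:cond} is $\{\Theta=\theta,\ \bm X\in\mathscr{C}(\theta,s)\}$. Given this event, $\bm X$ is a uniform codeword of $\mathscr{C}(\theta,s)$ and $\bm Y$ is its channel output. The ML decoder of this code can err only if $\mathcal{L}$ contains a codeword $\bm x\ne\bm X$. In that case $f_{\bm x}(\theta)=s=f_{\bm X}(\theta)$, so $B$ occurs. Thus $\mathrm{FER}\le\delta$ by~\eqref{eq:cond}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Write $H=H(X|Y)$. Since $R<1-H$, we have $1-R=H+2\gamma$ for some $\gamma>0$. Take $r=\lfloor n(1-R)\rfloor$, so that $0<r<n$ for large $n$. The code given by Lemma~\ref{lem:roots} has $K/N\ge1-r/n\ge R$. Since $n<q$,
\begin{equation}\label{eq:factor}
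nq^{-r}\le q^{2-n(1-R)}=p^{-N(H+2\gamma-2/n)}.
\end{equation}

Because $\bm X$ is uniform, every word in $\mathcal{L}$ has posterior probability at least $P_{\bm X|\bm Y}(\bm X|\bm Y)$. Posterior probabilities sum to one, so almost surely
\begin{equation}
\log|\mathcal{L}|\le\log\frac{1}{P_{\bm X|\bm Y}(\bm X|\bm Y)}=\sum_{j=0}^{N-1}\log\frac{1}{P_{X|Y}(X_j|Y_j)}.
\end{equation}
The summands are nonnegative, independent and identically distributed, with mean $H\le1$. By the weak law of large numbers,
\[
\beta_N\triangleq\Pr\bigl\{|\mathcal{L}|>p^{N(H+\gamma)}\bigr\}\longrightarrow0\quad\text{as }N\to\infty.
\]
Splitting the expectation in~\eqref{eq:bound} according to this event and using~\eqref{eq:factor}, we obtain
\begin{equation}
\mathrm{FER}\le\beta_N+p^{-N(\gamma-2/n)}.
\end{equation}
As $N\ge n$, both terms tend to zero as $n\to\infty$, uniformly in $m$. Theorem~\ref{thm:main} follows.\hfill$\square$

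\medskip
The companion result~\cite[Theorem~2]{ZhengMa} follows by the usual symmetry argument. A channel is binary-input output-symmetric~(BIOS) if $p=2$ and some measurable involution $\tau$ of $\mathcal{Y}$ exchanges the output distributions of the two inputs.

\begin{theorem}
For a BIOS channel of capacity $C$ and any $0<R<C$, the conclusion of Theorem~\ref{thm:main} holds with $\bm a=\bm 0$.
\end{theorem}
\begin{proof}
By symmetry and the concavity of mutual information, the uniform input attains $C$. Take a code from Theorem~\ref{thm:main}, with shift $\bm a$. Transmit a codeword $\bm x$ of the unshifted image, and apply $\tau$ to the outputs at the positions where $\phi^{-1}(\bm a)$ equals one. The result is distributed as the output for $\bm x+\phi^{-1}(\bm a)$. The decoder of the shifted code therefore decodes the unshifted code with the same FER, and ML decoding is no worse.
\end{proof}

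\subsection{Random Coding Union Bound and Exponent}
The proof in~\cite{ZhengMa} also yields exponential decay of the FER. Although Theorem~\ref{thm:main} does not require it, Lemma~\ref{lem:roots} gives this as well. Following~\cite{Gallager}, define
\begin{align*}
E_0(\rho)&=-\log\sum_{y\in\mathcal{Y}}\Bigl(\frac1p\sum_{x\in\mathbb{F}_p}P(y|x)^{1/(1+\rho)}\Bigr)^{1+\rho},\\
E_{\rm r}(R)&=\max_{0\le\rho\le1}\bigl(E_0(\rho)-\rho R\bigr),
\end{align*}
where sums over outputs are read as integrals when $P$ is a density.

\begin{corollary}
For any $p$-ary memoryless channel and any $0<k<n<q$, there is a generalized RS coset code over $\mathbb{F}_q$ of length $n$ and dimension exactly $k$ whose $p$-ary image satisfies
\begin{equation}\label{eq:rcu}
\mathrm{FER}\le\mathbb{E}\left[\min\left\{1,\;np^K\cdot p^{-N}|\mathcal{L}|\right\}\right]\le n\,p^{-NE_{\rm r}(K/N)}.
\end{equation}
\end{corollary}
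\begin{proof}
Lemma~\ref{lem:roots} with $r=n-k$ gives the first inequality for a code of some dimension $k'\ge k$. If $k'>k$, fixing the coefficients of $t^k,\dots,t^{k'-1}$ in the message polynomial partitions this code into generalized RS coset codes of dimension $k$. On at least one part, the error probability of the original decoder is at most its overall average. ML decoding of that part is no worse.

The second inequality is Gallager's calculation. For $0\le\rho\le1$, put $\sigma=1/(1+\rho)$ and $F(\bm y)=p^{-N}\sum_{\bm x}P(\bm y|\bm x)^\sigma$. By the definition of $\mathcal{L}$, we have $p^{-N}|\mathcal{L}|\le F(\bm Y)/P(\bm Y|\bm X)^\sigma$ almost surely. Since $\min\{1,z\}\le z^\rho$ for $z>0$ and $1-\sigma\rho=\sigma$, the expectation in~\eqref{eq:rcu} is at most
\[
(np^K)^\rho\sum_{\bm y}F(\bm y)^{1+\rho}=n^\rho\,p^{\rho K-NE_0(\rho)}.
\]
The equality holds because $F$ factors over the $N$ coordinates. Now bound $n^\rho$ by $n$ and optimize over $\rho$.
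\end{proof}

Given $(\bm X,\bm Y)$, the quantity $p^{-N}|\mathcal{L}|$ is the probability that an independent uniform word is at least as likely as $\bm X$. The middle term of~\eqref{eq:rcu} is thus the RCU bound~\cite{PPV} for totally random codes with uniform inputs, with $np^K$ competing codewords in place of $p^K-1$.

\section{Conclusions}
Prescribing the value of the interpolating polynomial at one point outside the evaluation set defines a generalized RS coset code. When the point is random, a root count bounds the probability that a competing word falls in the same code as the transmitted word, and the law of large numbers bounds the number of competing words. These two estimates prove the coding theorem of Zheng and Ma for every $p$-ary memoryless channel. The argument does not provide an explicit good point or an efficient decoder.

\end{document}
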